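# Sharp Uniform Ergodic Inequalities for Dynamical Systems Under Littlestone Conditions

Claude

*Autonomous unpublished manuscript*

Ergodic averages have no universal rate of convergence, but their fluctuations can be bounded without knowing the system. We study such bounds uniformly over a countable class of $[0,1]$-valued functions. For every such class, the supremum over all measure-preserving systems of the expected $m$-step variation in the uniform norm is, up to an absolute constant, a sequential Rademacher average of the dual class. For indicator classes of Littlestone dimension $d$ we prove an ergodic form of the Vapnik-Chervonenkis inequality: for $t\ge1$, with probability at least $1-e^{-t}$, no member of the class has more than $C(d+t)/\varepsilon^2$ fluctuations of size $\varepsilon$. For invertible systems, the maximal ergodic Hilbert transforms of all members are likewise bounded by $C(d+t)$. In both bounds the linear dependence on $d$ cannot be improved in general. No mixing is assumed. The fluctuation bounds extend to semi-flows and Markov operators.

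## 1. Introduction

By a *system* we mean a measure-preserving transformation $T$ of a probability space, together with a measurable map $\kappa$ into a measurable space $S$. Put $X_i=\kappa\circ T^i$ and $\mu_n=n^{-1}\sum_{i=0}^{n-1}\delta_{X_i}$. Peskir and Yukich [19] asked for which classes $\mathcal F$ Birkhoff's averages $\mu_nf$ converge uniformly in $f\in\mathcal F$ when the invariant measure is arbitrary. Their model was the theory for independent variables, whose sharp form is as follows.

**Theorem 1.1 (Vapnik and Chervonenkis [24], Talagrand [23]).** *Let $\mathcal F$ be a countable class of indicators of VC dimension $v$, and let the $X_i$ be i.i.d. If $t\ge1$ and $n\ge C(v+t)/\varepsilon^2$, then*
$$P\Big\{\sup_{f\in\mathcal F}|\mu_nf-Ef(X_0)|\ge\varepsilon\Big\}\le e^{-t}.$$

The randomization inequality behind this theorem fails for stationary sequences. For that reason [19], like Nobel and Dembo [18], assumes absolute regularity. Adams and Nobel [1] later proved uniform convergence for countable VC classes under ergodicity alone, and van Handel [8] characterized the separable bounded classes on standard spaces with this property. These theorems are qualitative. Indeed, even one indicator has no rate of convergence valid for all systems.

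What is universal for one function is a bound on its fluctuations; see Bishop [5], Jones, Kaufman, Rosenblatt and Wierdl [12], and Kalikow and Weiss [13]. An ergodic version of Theorem 1.1 should therefore count fluctuations in place of observations. There are two ways to do this:

$$U_m=\sup_{n_0\le\dots\le n_m}\ \sum_{k=1}^m\ \sup_{f\in\mathcal F}|\mu_{n_k}f-\mu_{n_{k-1}}f|,\tag{1.1}$$

$$V_m=\sup_{f\in\mathcal F}\ \sup_{n_0\le\dots\le n_m}\ \sum_{k=1}^m|\mu_{n_k}f-\mu_{n_{k-1}}f|.\tag{1.2}$$

The first measures fluctuations in the uniform norm. The second measures those of the worst single function, chosen after the orbit is seen.

Theorem 2.1 determines the worst-case order of $EU_m$ for every countable bounded class. For indicator classes, Theorem 3.1 bounds $V_m$ in exactly the form of Theorem 1.1, with the Littlestone dimension in place of the VC dimension. Theorem 3.2 gives the corresponding uniform version of Cotlar's maximal inequality [6]. Finite VC dimension is not enough for any of these bounds.

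The closest earlier results are the vector-valued variation and jump inequalities of Avigad and Rute [3], Hong and Ma [11], and Mirek, Stein and Zorin-Kranich [16]. They require finite martingale cotype, which $\ell^\infty$ lacks. Neyman [17] found the maximal variation of martingales of probabilities in the total variation norm. The Littlestone dimension is known to govern uniform laws for martingale *differences*, by work of Rakhlin, Sridharan and Tewari [22] and Alon et al. [2], and we use their inequalities. Their covering arguments concern a fixed number of observations. In (1.2), each function chooses its own times out of infinitely many, and this is the main difficulty.

Our method has two parts. A pointwise comparison reduces ergodic averages to martingales of probability measures. These are then treated by a chaining argument built on an almost additive capacity on $\mathcal F$.

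Throughout, $\mathcal F$ is a nonempty countable class of measurable functions $S\to[0,1]$, and $C,c$ are positive absolute constants. We write $\sup_{\rm sys}$ for the supremum over all systems.

For a class of indicators put $\mathcal F^{x,b}=\{f\in\mathcal F:f(x)=b\}$. The *Littlestone dimension* [14] is defined recursively: $L(\mathcal F)\ge0$ if $\mathcal F\ne\emptyset$, and $L(\mathcal F)\ge r+1$ if some $x$ has $L(\mathcal F^{x,0})\ge r$ and $L(\mathcal F^{x,1})\ge r$. The *dual dimension* $L^*(\mathcal F)$ is obtained by exchanging the roles of points and functions. Hatami and Lalov [9] recently showed that $L^*$ is at most exponential in $L$. We use this in the form

$$L^*(\mathcal F)<4^{2L(\mathcal F)+1},\tag{1.3}$$

which is proved in the Appendix for completeness.

## 2. A randomization inequality in the stationary case

Let $\varepsilon_1,\varepsilon_2,\dots$ be a Rademacher sequence, and put
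$$R_m=R_m(\mathcal F)=\sup\ E\sup_{x\in S}\sum_{k=1}^m\varepsilon_kf_k(x).$$
The outer supremum is over all choices of $f_k\in\mathcal F$ as a function of $\varepsilon_1,\dots,\varepsilon_{k-1}$. This is the sequential Rademacher average of [22], taken for the dual class.

**Theorem 2.1.** *For every countable class $\mathcal F$ of $[0,1]$-valued functions and every $m\ge1$,*
$$R_m\le\sup_{\rm sys}EU_m\le CR_m.\tag{2.1}$$
*For a class of indicators with $d^*=L^*(\mathcal F)\le\infty$,*
$$c\min(m,\sqrt{d^*m})\le R_m\le C\min(m,\sqrt{d^*m}).\tag{2.2}$$

**Remarks.**

1. The probability that $\mu_n$ makes $m$ successive moves of size at least $\varepsilon$ in the uniform norm is at most $CR_m/(\varepsilon m)$. Thus $R_m=o(m)$ implies the uniform ergodic theorem, with a fluctuation bound common to all systems. By (2.1), this condition is also necessary for such a bound.

2. The lower bound in (2.1) already holds for functions of finite mixing Markov chains. So absolute regularity without a prescribed rate does not help.

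We need two facts about $R_m$. By sequential symmetrization [22], every adapted sequence $g_k$ with values in $\mathcal H\cup(-\mathcal H)$, where $\mathcal H$ is a finite class on a finite set, satisfies
$$E\max_x\sum_{k=1}^n\big(g_k(x)-E_{k-1}g_k(x)\big)\le2R_n(\mathcal H).\tag{2.3}$$
(Predictable signs are absorbed into the $\varepsilon_k$.) Also,
$$R_n\le R_{n+1},\qquad R_{kn}\ge c\sqrt k\,R_n.\tag{2.4}$$
The first inequality is Jensen's. For the second, as in [4], repeat each function $k$ times and branch on the sign of the block sum, breaking ties by the first sign in the block. Then average out the absolute values of the block sums.

For a sequence or path $y$ and a seminorm $p$, put
$$\mathrm{var}_m(y;p)=\sup_{t_0\le\dots\le t_m}\sum_{k}p(y_{t_k}-y_{t_{k-1}}),\qquad \mathrm{tv}_\lambda(y;p)=\sup_{n}\sup_{t_0\le\dots\le t_n}\sum_k\big(p(y_{t_k}-y_{t_{k-1}})-\lambda\big)_+ .$$
We use $p_f(\nu)=|\nu f|$ and $p_{\mathcal F}=\sup_{f\in\mathcal F}p_f$, and omit $p$ for real paths. The *$\delta$-exits* of a continuous path are the successive times at which it has moved by $\delta$ since the previous exit, or since the start. If $N_\delta$ is their number, then
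$$\mathrm{var}_m\le m\lambda+\mathrm{tv}_\lambda,\qquad \mathrm{tv}_{2\delta}\le\delta N_\delta.\tag{2.5}$$

A *simple martingale* is a martingale $M_0,\dots,M_n$ of probability measures on a finite set, defined on a finite probability space. We may generate its $k$-th step from the increment of a Brownian motion on $[k-1,k]$, and put $M_t=E(M_n\mid\mathcal A_t)$ for $0\le t\le\infty$. Here $\mathcal A_t$ is generated by the initial state and the Brownian path. We call this continuous martingale the *interpolation*.

The next lemma uses the duality between martingale type and cotype; compare Pisier [21].

**Lemma 2.2.** *Let $M$ be an interpolated simple martingale, let $\mathcal H$ be finite, and suppose that $\delta>0$ and $R_n(\mathcal H)\le\delta n/4$. The number $N$ of $\delta$-exits for $p_{\mathcal H}$, started at a stopping time $\sigma$, satisfies*
$$E(N\mid\mathcal A_\sigma)\le4R_n(\mathcal H)/\delta\le n.$$

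**Proof.** We work conditionally on $\mathcal A_\sigma$. Let $\tau_0=\sigma$, let $\tau_k\le\infty$ be the exits, and put $\Delta_k=M_{\tau_k}-M_{\tau_{k-1}}$. Choose $g_k\in\pm\mathcal H$ with $\Delta_kg_k=p_{\mathcal H}(\Delta_k)$, and put $\bar g_k=g_k-E_{k-1}g_k$. Both $\Delta_k$ and $\bar g_k$ are martingale differences. Hence, by (2.3),
$$\delta E\min(N,n)\le E\sum_{k\le n}\Delta_kg_k=E\sum_{k\le n}M_{\tau_k}\bar g_k=E\,M_{\tau_n}\Big(\sum_{k\le n}\bar g_k\Big)\le2R_n(\mathcal H).$$
In particular $P\{N\ge n\}\le1/2$. Restart at $\tau_n,\tau_{2n},\dots$ and sum. □

Comparison of ergodic averages with dyadic martingales is classical [12]. We need a version that holds pointwise and for all seminorms at once.

**Lemma 2.3.** *Fix a system and an integer $N$. On an extension of the probability space there are a random element $Z$ and sequences $M^{j,r}$, for $j\ge0$ and $0\le r<\max(j,1)$, each of which is a simple martingale conditionally on $Z$, with the following property. For all seminorms $p$, all $m$ and all $\lambda_j\ge0$,*
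$$\mathrm{var}_m\big((\mu_n)_{n\le N};p\big)\le C\sum_{j\ge0}\Big(m2^{-j}\lambda_j+\sum_rE\big(\mathrm{tv}_{\lambda_j}(M^{j,r};p)\mid X\big)\Big).\tag{2.6}$$

**Proof.** Choose $\ell$ with $N\le2^{\ell-2}$. Only finitely many $X_i$ will occur, so by stationarity we may allow negative indices. Let $a_J$ be the average of $\delta_{X_i}$ over $i\in J$.

*Step 1: the martingales.* Let $\xi$ be uniform on $\{0,\dots,2^\ell-1\}$ and independent of $X$. Subdivide $[-\xi,2^\ell-\xi)$ dyadically. Let $I_k$ be the interval of length $2^k$ containing $0$, and put $M_k=a_{I_k}$. By stationarity, $Z=(X_{i-\xi})_{0\le i<2^\ell}$ is independent of $\xi$. Given $Z$, the sequence $M^{0,0}=(M_\ell,\dots,M_0)$ is therefore a simple martingale.

For $1\le j\le K\le\ell$, let $J'$ be an independently chosen uniform dyadic subinterval of $I_K$ of length $2^{K-j}$. Reveal first the unordered pair $\{I_{K-j},J'\}$, and then $I_{K-j}$. This gives two martingale steps,
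$$M_K\ \to\ \tfrac12(M_{K-j}+a_{J'})\ \to\ M_{K-j}.$$
The first increment minus the second is $a_{J'}-M_K$. Let $M^{j,r}$ consist of these steps for all $K\equiv r\pmod j$, taken in decreasing order; it is constant if there are none. Then
$$E\Big(\sum_{K=j}^{\ell}2^{-j}\sum_J\big(p(a_J-M_K)-2\lambda_j\big)_+\ \Big|\ X\Big)\le\sum_rE\big(\mathrm{tv}_{\lambda_j}(M^{j,r};p)\mid X\big),\tag{2.7}$$
where $J$ runs over the dyadic subintervals of $I_K$ of length $2^{K-j}$.

*Step 2: the kernels.* Fix $X$ and $n_0\le\dots\le n_m\le N$. For a kernel $\varphi$ on $\mathbf Z$ write $a(\varphi)=\sum_i\varphi(i)\delta_{X_i}$. Put $w_n=n^{-1}1_{[0,n)}$ and $v_k=E(2^{-k}1_{I_k})$. Say that $n$ has scale $k$ if $2^{k-1}<n\le2^k$.

If consecutive indices $n,n'$ have the same scale, keep the kernel $w_{n'}-w_n$. If their scales are $k<k'$, split it as
$$(w_{n'}-v_{k'})+(v_{k'}-v_k)+(v_k-w_n).$$
The middle terms contribute at most $E(\mathrm{var}_m(M^{0,0};p)\mid X)$. By (2.5), this is bounded by the term $j=0$ of (2.6).

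At most $2m$ kernels remain. Let $\Phi_k$ be those of scale $k$. Each has sum zero, support in $(-2^k,2^k)$, and variation at most $8\cdot2^{-k}$. Since $n\mapsto w_n(i)$ is unimodal, also $\sum_{\varphi\in\Phi_k}|\varphi|\le8\cdot2^{-k}$ pointwise.

Put $K=k+2$. With probability at least $1/2$ we have $(-2^k,2^k)\subset I_K$. On this event the Haar expansion of $\varphi\in\Phi_k$ gives
$$a(\varphi)=\sum_{j=1}^K\sum_J\alpha_J(\varphi)(a_J-M_K),\qquad \alpha_J(\varphi)=|J|(\varphi_J-\varphi_{\hat J}).$$
Here $\varphi_J$ and $\varphi_{\hat J}$ are the averages over $J$ and over its parent. The two bounds on $\Phi_k$ yield
$$\sum_J|\alpha_J(\varphi)|\le64\cdot2^{-j},\qquad \sum_{\varphi\in\Phi_k}|\alpha_J(\varphi)|\le64\cdot2^{-j}.$$
Therefore, on this event,
$$\sum_{\varphi\in\Phi_k}p(a(\varphi))\le64\sum_{j=1}^K2^{-j}\Big(2\lambda_j|\Phi_k|+\sum_J\big(p(a_J-M_K)-2\lambda_j\big)_+\Big).$$
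The left side does not depend on $\xi$, so it is at most twice the $\xi$-mean of the right side. Sum over $k$ and use (2.7). □

**Lemma 2.4.** *Let $x:\{\pm1\}^m\to S$ and $M_k=E(\delta_{x(\varepsilon)}\mid\varepsilon_1,\dots,\varepsilon_k)$. Then*
$$\sup_{\rm sys}EU_m\ge E\sum_kp_{\mathcal F}(M_k-M_{k-1}),\qquad \sup_{\rm sys}EV_m\ge E\sup_f\sum_kp_f(M_k-M_{k-1}).$$

**Proof.** Let $B$ be even, and let $T$ add $1$ on $\mathbf Z/B^m\mathbf Z$. For $u$ with base $B$ expansion $\sum_ku_kB^{m-k}$, put $\varepsilon_k=(-1)^{u_k}$ and $\kappa(u)=x(\varepsilon)$. Then $\mu_1=M_m$.

For $k<m$, a window of length $n=2B^{m-k-1}$ covers one period of $(\varepsilon_{k+1},\dots,\varepsilon_m)$. If $u_{k+1}\le B-3$, it leaves $u_1,\dots,u_k$ unchanged, and so $\mu_n=M_k$. All these identities hold with probability at least $1-2m/B$. Let $B\to\infty$. For Remark 2, let the orbit restart at a uniform point with a small probability at each step. □

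**Proof of Theorem 2.1.** Given predictable $f_k$, let $x(\varepsilon)$ nearly maximize $\sum\varepsilon_kf_k(x)$. Since $E\varepsilon_k(M_k-M_{k-1})f_k=E\varepsilon_kf_k(x(\varepsilon))$, Lemma 2.4 gives the lower bound in (2.1).

For the upper bound we may assume that $\mathcal F$ is finite and $R_1>0$. Apply Lemma 2.3 with $p=p_{\mathcal F}$, $n_j=\lceil m2^{-j}\rceil$ and $\lambda_j=8R_{n_j}/n_j$.

If $2^j<m$, Lemma 2.2 and (2.5) bound the mean of the $j$-th term by $C(j+1)R_{n_j}$. By (2.4) this is at most $C(j+1)2^{-j/2}R_m$.

If $2^j\ge m$, then $\lambda_j=8R_1$. Any two probability measures are within $p_{\mathcal F}$-distance $2R_1$, so $\mathrm{tv}_{\lambda_j}$ vanishes. These terms add up to at most $16R_1$. Summing and letting $N\to\infty$ proves (2.1).

The bound $R_m\le C\sqrt{d^*m}$ is the sequential Rademacher bound of [2], applied to the dual class. The definition of $d^*$ gives $R_n=n/2$ for $n\le d^*$, and (2.4) completes (2.2). □

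## 3. The VC inequality for dynamical systems under the Littlestone condition

In this section $\mathcal F$ consists of indicators. A *ladder of length $N$* is a list of points $x_b$ and functions $f_a\in\mathcal F$, $0\le a,b<N$, with $f_a(x_b)=1$ exactly when $b\le a$.

**Theorem 3.1.** *Let $\mathcal F$ be a countable class of indicators with $L(\mathcal F)=d<\infty$. For every system and all $m,q\ge1$,*
$$\|V_m\|_q\le C\sqrt{m(d+q)}.\tag{3.1}$$
*In particular, if $t\ge1$ and $m\ge C(d+t)/\varepsilon^2$, then*
$$P\big\{\exists f\in\mathcal F\ \ \exists\, n_0<\dots<n_m:\ |\mu_{n_k}f-\mu_{n_{k-1}}f|\ge\varepsilon\ \text{ for all }k\big\}\le e^{-t}.$$
*Conversely, every class with a ladder of length $2^r$ satisfies $\sup_{\rm sys}EV_m\ge c\sqrt{rm}$ for $m\ge r$.*

**Theorem 3.2.** *Under the same hypothesis on $\mathcal F$, for every system with $T$ invertible and every $q\ge1$,*
$$\Big\|\sup_{f\in\mathcal F}\ \sup_{n\ge1}\Big|\sum_{0<|i|\le n}\frac{f(X_i)}i\Big|\ \Big\|_q\le C(d+q).\tag{3.2}$$
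*For every class with a ladder of length $2^r$, $r\ge2$, the left side with $q=1$ is at least $cr$ in some system.*

**Remarks.**

1. A ladder of length $2^d$, regarded as a class on its own points, has dimension $d$. So the dependence on $d$ is optimal in both theorems. Unlike (2.1), these bounds are not claimed to be attained by every class.

2. By a theorem of Shelah (see [10]), a class with $L(\mathcal F)=\infty$ has arbitrarily long ladders. Then $\sup_{\rm sys}EV_m\ge cm$ for all $m$, and (3.2) fails with any constant. This applies to the rational half-lines, whose VC dimension is one.

3. Theorem 3.1 does not follow from $V_m\le U_m$. The dyadic subintervals of $\{0,\dots,2^D-1\}$ have $L^*\ge D$. They have $L\le1+\log_2(D+1)$, since each point lies in only $D+1$ of them. Thus the uniform norm can fluctuate exponentially more often than any one member.

Both theorems come from the following chaining inequality. Put $\beta_i=2^i/100$.

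**Proposition 3.3.** *Let $M$ be an interpolated simple martingale on a finite set $S$, and let $L(\mathcal F)=d$. Let $\Psi,\Psi_0,\Psi_1,\dots$ be nonnegative measurable functionals of a real path, possibly random. Suppose that*
$$\Psi\Big(\sum_iy^i\Big)\le\sum_i2^{-i}\Psi_i(y^i)\tag{3.3}$$
*for finite sums, and that every bounded continuous martingale $Y$ starting at $0$ satisfies*
$$Ee^{2\Psi_i(Y)}\le C\,E\exp\big(\beta_i^2\langle Y\rangle_\infty\big).\tag{3.4}$$
*Then $\|\max_{f\in\mathcal F}\Psi(Mf-M_0f)\|_q\le C(d+q)$ for all $q\ge1$.*

At each scale $\gamma=2^{-i}$ we shall follow $f$ by a decreasing sequence of subclasses, each having a centre. We do not require the centres to stay close to $f$. We show only that the difference of the centres at adjacent scales accumulates quadratic variation of order $\gamma^2$ before one of the two subclasses must change.

Three lemmas are needed. In them $S$ is finite, $0<\gamma\le1$ and $\theta=32/\gamma$.

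Call a measure $\rho$ on $\mathcal F$ *feasible* if $\rho(\mathcal U)\le\theta^{L(\mathcal U)}$ for all nonempty $\mathcal U\subset\mathcal F$. For $w:\mathcal F\to[0,\infty)$ define the *capacity*
$$G(w)=\max\Big\{\int w\,d\rho:\ \rho\text{ feasible}\Big\},\qquad G(\mathcal U)=G(1_{\mathcal U}).$$
It is monotone and sublinear, and $1\le G(\mathcal U)\le\min(|\mathcal U|,\theta^d)$ for nonempty $\mathcal U$.

A nonempty class $\mathcal U$ is *decided*, with *centre* $h:S\to\{0,1\}$, if
$$G(\mathcal U^{x,1-h(x)})\le\frac\gamma{16}\,G(\mathcal U)\qquad\text{for all }x.$$
The centre is unique. By sublinearity, for every finite measure $\nu$ on $S$ and every $a>0$,
$$G\{f\in\mathcal U:\nu|f-h|\ge a\}\le\frac{\gamma\,\nu(S)}{16a}\,G(\mathcal U).\tag{3.5}$$
Decided classes are relatives of the good sets of Malliaris and Shelah [15] and the irreducible classes of Ghazi et al. [7]. The idea of bounding the dimension of a class of centres also appears in [7].

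**Lemma 3.4.** *(a) Every nonempty $\mathcal U$ has a partition into decided classes $\mathcal U_1,\mathcal U_2,\dots$ with $G(\mathcal U_l)\le l^{-1/2}G(\mathcal U)$.*

*(b) Let $\mathcal H_j(\mathcal V)$ be the set of centres of decided classes $\mathcal U\subset\mathcal V$ with $G(\mathcal U)\ge2^{-j}G(\mathcal V)$. Then $L(\mathcal H_j(\mathcal V))\le2j$.*

*(c) If $\mathcal V$ is decided with centre $h$, then $\mathcal H_1(\mathcal V)=\{h\}$.*

**Proof.** Write $w^{x,b}=w1_{\{f(x)=b\}}$. Take two feasible measures, supported on $\mathcal F^{x,0}$ and $\mathcal F^{x,1}$ respectively. For each $\mathcal U$, one of $\mathcal U^{x,0},\mathcal U^{x,1}$ is empty or has smaller dimension than $\mathcal U$. So the sum of the two measures, divided by $1+1/\theta$, is feasible. Hence
$$G(w^{x,0})+G(w^{x,1})\le(1+1/\theta)G(w).\tag{3.6}$$

(a) If $\mathcal U$ is not decided, some $x$ splits it into parts of relative capacities $\alpha,\alpha'>2/\theta$. By (3.6), $\alpha+\alpha'\le1+1/\theta$, so both are below $1-1/\theta$ and $\alpha^2+\alpha'^2<1$. Repeated splitting gives decided classes with $\sum_lG(\mathcal U_l)^2\le G(\mathcal U)^2$. Order them by decreasing capacity.

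(b) Suppose that $L(\mathcal H_j(\mathcal V))\ge n$. Then there is a binary tree of points of depth $n$, each of whose paths $(x_k,b_k)_{k\le n}$ is realized by a centre. To each path attach the weight
$$w(f)=1_{\mathcal V}(f)\,4^{-\#\{k:\,f(x_k)\ne b_k\}}.$$
One step down the tree replaces $w$ by $\frac14w+\frac34w^{x,b}$. By (3.6), the sum of $G(w)$ over all paths is at most $(\frac54+\frac1\theta)^nG(\mathcal V)\le2^{3n/8}G(\mathcal V)$.

Now let the centre of $\mathcal U$ realize a given path, and let $\rho$ be supported on $\mathcal U$ and attain $G(\mathcal U)$. Under $\rho/\rho(\mathcal U)$, the mean number of disagreements with the path is at most $n/16$. Jensen's inequality gives $G(w)\ge2^{-n/8}2^{-j}G(\mathcal V)$. Thus $2^{7n/8-j}\le2^{3n/8}$, so $n\le2j$.

(c) Suppose that such a class $\mathcal U$ has a centre differing from $h$ at $x$. Splitting at $x$ gives $G(\mathcal U)\le(G(\mathcal U)+G(\mathcal V))/16$, contrary to $G(\mathcal U)\ge G(\mathcal V)/2$. □

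Fix the partitions in (a), and call $\mathcal U_l$ the *$l$-th piece* of $\mathcal U$.

A *state* $(\sigma,\mathcal V)$ consists of a stopping time and an $\mathcal A_\sigma$-measurable decided class. Let $h$ be its centre and put $J=\max(2,|S|)$. Write $\mathcal H_j=\mathcal H_j(\mathcal V)$ for $j<J$, and let $\mathcal H_J$ consist of all indicators on $S$. Then $L(\mathcal H_j)\le2j$ for all $j\le J$.

Put $\Gamma_1=\{\sigma\}$. For $2\le j\le J$, form $\Gamma_j$ by adding to $\Gamma_{j-1}$ the $\gamma/4$-exits of $M$ for $p_{\mathcal H_j}$, started at $\sigma$. The points of $\Gamma_j$ cut $[\sigma,\infty]$ into *$j$-epochs*. On a $j$-epoch $[a,b]$,
$$|(M_t-M_a)(g-h)|\le\gamma\qquad(g\in\mathcal H_j,\ a\le t\le b).\tag{3.7}$$
For $j=1$ this is Lemma 3.4(c).

By Lemma 2.2, (2.2) and (1.3), the conditional expected number of points of $\Gamma_{j+1}$ after any stopping time $\ge\sigma$ is at most $T_j/2$, where $T_j=\lceil C2^{8j}\gamma^{-2}\rceil$. Repeated use of Markov's inequality gives
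$$P\{\Gamma_{j+1}\text{ has at least }n\text{ points after }\sigma\mid\mathcal A_\sigma\}\le2^{-\lfloor n/T_j\rfloor}.\tag{3.8}$$

A *test* is a pair $(s,j)$ with $1\le j<J$, $s\in\Gamma_{j+1}$ and $s>\sigma$. Let $[a,b]$ be the $j$-epoch with $a<s\le b$, and put
$$\Delta(g)=|(M_b-M_a)(g-h)|,\qquad\mathcal D=\{f\in\mathcal V:\Delta(f)>2\gamma\},\qquad q_j=\gamma2^{-j-6}.$$
The test *captures* $f$ if $P\{f\in\mathcal D\mid\mathcal A_s\}\ge q_j$. Fix an integer $Q\ge2^{|\mathcal F|+1}/q_J$.

**Lemma 3.5.** *Each test $(s,j)$ has an $\mathcal A_s$-measurable list of $Q$ subclasses of $\mathcal V$ with two properties. Every captured $f$ lies in at least $Qq_j/2$ entries. Every piece of every entry has capacity less than $2^{-j}G(\mathcal V)$.*

**Proof.** Suppose that a decided class $\mathcal U\subset\mathcal D$ has $G(\mathcal U)\ge2^{-j}G(\mathcal V)$. Its centre $g$ satisfies $\Delta(g)\le\gamma$ by (3.7). So $(M_a+M_b)|f-g|>\gamma$ for all $f\in\mathcal U$, contradicting (3.5). Hence every possible value of $\mathcal D$ has the second property.

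List each subclass $\mathcal U$ exactly $\lfloor Q\,P\{\mathcal D=\mathcal U\mid\mathcal A_s\}\rfloor$ times, and fill up the list with empty classes. A captured $f$ lies in at least $Qq_j-2^{|\mathcal F|}\ge Qq_j/2$ entries. □

The next lemma is the central step.

**Lemma 3.6.** *Let $(\sigma,\mathcal V)$ be a state with centre $h$. Let $\sigma'\ge\sigma$ be a stopping time, let $g$ be an $\mathcal A_{\sigma'}$-measurable indicator, and put $Y_t=M_t(g-h)$. There are a stopping time $\tau\ge\sigma'$ and an $\mathcal A_\tau$-measurable probability measure $\nu$ such that:*

*(a) on $\{\tau<\infty\}$, each $f\in\mathcal V$ is captured at time $\tau$ or satisfies $\nu|f-g|\ge\gamma/2$;*

*(b) $E\Big(\exp\dfrac{\langle Y\rangle_\tau-\langle Y\rangle_{\sigma'}}{2400\gamma^2}\ \Big|\ \mathcal A_{\sigma'}\Big)\le2$.*

**Proof.** Say that a test $(s,j)$ with $s>\sigma'$ *exposes* $g$ if the event $A=\{\Delta(g)>4\gamma\}$ has $P(A\mid\mathcal A_s)\ge2q_j$. Let $\tau\le\infty$ be the first time of exposure. For the exposing test with least $j$, let $\nu$ be the conditional mean of $(M_a+M_b)/2$ given $\mathcal A_\tau$ and $A$.

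If this test does not capture $f$, then $\Delta(f)\le2\gamma$ on at least half of $A$, in conditional probability. There $(M_a+M_b)|f-g|\ge2\gamma$. This proves (a).

For (b), take a stopping time $\zeta\ge\sigma'$ and work conditionally on $\mathcal A_\zeta$, on the event $\{\zeta<\tau\}$. Let $\zeta'$ be the first time after $\zeta$ at which $|Y_t-Y_\zeta|=15\gamma$. We claim that
$$P\{\zeta'<\tau\}\le13/16.\tag{3.9}$$

Let $[a_j,b_j]$ be the $j$-epoch with $a_j\le\zeta<b_j$. Put $b_{J+1}=\zeta$, so that $b_{J+1}\le b_J\le\dots\le b_1=\infty$. The numbers $y_j=Y_{a_j}$ are known at time $\zeta$. Let $B_j$ be the event that $b_{j+1}<\tau$ and $|Y_t-y_j|\ge5\gamma$ for some $t\in[b_{j+1},b_j]$.

By (3.7), $B_J$ is empty. Let $j<J$. We have $|Y-y_j|\le2$ always. So once this submartingale has reached $5\gamma$, it exceeds $4\gamma$ at time $b_j$ with conditional probability at least $\gamma/2$. On $\{b_{j+1}<\tau\}$ the test $(b_{j+1},j)$ does not expose $g$. Therefore $P(B_j)\le4q_j/\gamma=2^{-j-4}$, and $P(\bigcup B_j)\le1/16$.

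Suppose that $\zeta'<\tau$ and no $B_j$ occurs. Then $\zeta'\in[b_{j+1},b_j]$ for some $j$, and $|y_j-Y_\zeta|>10\gamma$. Let $k$ be the largest index with $|y_k-Y_\zeta|>10\gamma$. Both $k$ and the sign of $y_k-Y_\zeta$ are known at time $\zeta$. Moreover $b_{k+1}\le\zeta'$ and $|Y_{b_{k+1}}-y_k|<5\gamma$. So $Y$ moves by $5\gamma$ in a predetermined direction before it moves by $15\gamma$ in the opposite one. By optional stopping this has probability at most $3/4$, which proves (3.9).

The expected quadratic variation on $[\zeta,\zeta']$ is at most $225\gamma^2$. Iterating (3.9) gives
$$E(\langle Y\rangle_\tau-\langle Y\rangle_{\zeta\wedge\tau}\mid\mathcal A_\zeta)\le1200\gamma^2$$
for every stopping time $\zeta\ge\sigma'$. By the energy inequality for increasing processes, the $n$-th conditional moment of $\langle Y\rangle_\tau-\langle Y\rangle_{\sigma'}$ is at most $n!\,(1200\gamma^2)^n$. This gives (b). □

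**Proof of Proposition 3.3.** At *scale $i$* we use the preceding constructions with $\gamma=2^{-i}$. Capacities of nonempty classes then lie between $1$ and $2^{e_i}$, where $e_i=d(i+5)$. Put $r_i=e_0+\dots+e_i$. The proof has three steps.

*Step 1: a countable family of martingales.* A *word* at scale $i$ consists of an integer $l_0\ge1$ and at most $r_i$ letters of the forms $\mathsf A(j,n,u,l)$, $\mathsf B(l)$ and $\mathsf C$. Here $1\le j<J$, $1\le u\le Q$ and $n,l\ge1$. At scale $0$ only letters $\mathsf A$ occur. We require
$$\sum j\le e_i,\qquad l_0\prod l\le4^{e_i}.\tag{3.10}$$

A *chain* $\mathbf w=(w_0,\dots,w_i)$, with one word for each scale, determines at each of these scales a sequence of states, called its *run*. The run starts at time $0$ with the $l_0$-th piece of $\mathcal F$, or with the first piece if there is no such piece. At a positive scale each state has a *parent* in the preceding run, initially the first state of that run.

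At scale $k$, the letters act on a state $(\sigma,\mathcal V)$ with centre $g$ as follows.

- $\mathsf A(j,n,u,l)$ waits for the $n$-th point $s$ of $\Gamma_{j+1}$ after $\sigma$. It passes to the $l$-th piece of the $u$-th entry in the list for $(s,j)$.
- $\mathsf B(l)$ waits for the time $\tau$ given by Lemma 3.6 for the parent state, the starting time $\sigma$ and the function $g$. It passes to the $l$-th piece of $\{f\in\mathcal V:\nu|f-g|\ge2^{-k}\}$.
- $\mathsf C$ replaces the parent by the next state of the preceding run, waiting for that state's time if it has not yet come. It keeps $\mathcal V$.

A time that does not exist is taken to be $\infty$. If a piece does not exist, $\mathcal V$ is kept. For a fixed chain all these times are stopping times. There are countably many chains, so one null set serves for all of them.

Consider the run at the last scale $i$. Let $\sigma_r$ be its times, followed by $\infty$. Let $g_r$ and $h_r$ be the centres of its states and of their parents, and let $\tau_r$ be the corresponding times from Lemma 3.6. For $i=0$ put $h_r=0$ and $\tau_r=\infty$. Define the bounded continuous martingale
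$$Y^{\mathbf w}_t=\sum_r\big(M_{t\wedge\sigma_{r+1}\wedge\tau_r}-M_{t\wedge\sigma_r}\big)(g_r-h_r).$$
Lemma 3.6(b) with $\gamma=2^{1-i}$, and successive conditioning, give
$$E\exp\big(\beta_i^2\langle Y^{\mathbf w}\rangle_\infty\big)\le2^{r_i+1}.\tag{3.11}$$
For $i=0$ this follows directly from the energy inequality, since $0\le Mg_r\le1$.

*Step 2: counting chains.* Let $E_{\mathbf w}$ be the event that all times prescribed by letters $\mathsf A$ of $\mathbf w$ are finite. Let $\pi(\mathbf w)$ be the product of $2/(Qq_j)$ over these letters, each taken at its own scale. We claim that
$$\sum_{\mathbf w=(w_0,\dots,w_i)}\pi(\mathbf w)\,P(E_{\mathbf w})^{1/2}\le\exp\big(C(d+1)(i+1)^3\big).\tag{3.12}$$

By (3.8), $P(E_{\mathbf w})\le\prod2^{-\lfloor n/T_j\rfloor}$, where the product runs over the letters $\mathsf A$ of any one word. Take the geometric mean of these $i+1$ bounds. The resulting bound for the sum factorizes over the scales.

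Summation over $n$ and $u$ in one letter gives
$$\frac2{q_j}\sum_{n\ge1}2^{-\lfloor n/T_j\rfloor/(2i+2)}\le\frac{C(i+1)T_j}{q_j}\le2^{C(i+1)j}.$$
By (3.10), these factors multiply to at most $2^{C(i+1)e_i}$ within one word. There are at most $3^{r_i+1}$ patterns of letter types, and at most $2^{e_i}$ choices of the $j$'s. Since $\sum l^{-2}<2$, (3.10) allows at most $16^{e_i}2^{r_i+1}$ choices of $l_0$ and the $l$'s. Each scale thus contributes at most $\exp(C(d+1)(i+1)^2)$, which proves (3.12).

Now put
$$Z_i=\log\sum_{\mathbf w=(w_0,\dots,w_i)}\pi(\mathbf w)\,1_{E_{\mathbf w}}\exp\Psi_i(Y^{\mathbf w}).$$
The Cauchy-Schwarz inequality, with (3.4), (3.11) and (3.12), gives
$$Ee^{Z_i}\le\exp\big(C(d+1)(i+1)^3\big).\tag{3.13}$$

*Step 3: encoding a function.* Fix a sample point and $f\in\mathcal F$. Using auxiliary randomness, we choose words $w_0,w_1,\dots$ in turn so that $f$ belongs to every class of every run.

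At scale $i$, start with the piece of $\mathcal F$ containing $f$. In each state, wait for the earliest of the following three times, giving priority in the order listed. Stop if all three are infinite. At scale $0$ only the second is used.

1. At the time of the next state of the preceding run, write $\mathsf C$.
2. At the first test $(s,j)$ of the current state that captures $f$, choose $u$ uniformly among the entries containing $f$. Write the letter $\mathsf A$ leading to the piece that contains $f$.
3. At the time $\tau$, write the letter $\mathsf B$ leading to the piece that contains $f$.

In the third case the preceding run is still in the parent state at time $\tau$, so no test of that state captures $f$ at that time. Lemma 3.6(a) gives $\nu|f-g|\ge2^{-i}$, and the required piece exists.

A letter $\mathsf A$ divides the capacity by at least $2^j$, by Lemma 3.5. A letter $\mathsf B$ divides it by at least $16$, by (3.5). Passing to an $l$-th piece divides it by at least $\sqrt l$. So (3.10) holds, and there are at most $e_i$ letters $\mathsf A$ and $\mathsf B$. For $i\ge1$ there are at most $r_{i-1}$ letters $\mathsf C$. Hence we obtain words.

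The event $E_{\mathbf w}$ holds for every chain $\mathbf w$ so produced. By Lemma 3.5, the probability of producing $\mathbf w$ is at most $\pi(\mathbf w)$. Jensen's inequality shows that the auxiliary mean of $\Psi_i(Y^{(w_0,\dots,w_i)})$ is at most $Z_i$. In particular $Z_i\ge0$.

Choose $I$ with $2^{-I}|\mathcal F|<16$. Since $1\le G\le|\mathcal F|$ on nonempty classes, all decided classes at scale $I$ are singletons. So the centre of the run at that scale is always $f$. Our runs satisfy $\sigma_{r+1}\le\tau_r$, and each subdivides the time intervals of the preceding run. The sum therefore telescopes:
$$M_tf-M_0f=\sum_{i=0}^IY_t^{(w_0,\dots,w_i)}.$$
Apply (3.3) and average over the auxiliary choices. This gives
$$\max_f\Psi(Mf-M_0f)\le\sum_i2^{-i}Z_i.$$
By (3.13), $\|Z_i\|_q\le C(d+1)(i+1)^3+q$, and the proposition follows. □

**Proof of Theorem 3.1.** *Step 1: martingales.* For $0<\lambda\le1$ take
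$$\Psi=c\lambda\,\mathrm{tv}_\lambda,\qquad\Psi_i=c\lambda2^i\,\mathrm{tv}_{\lambda2^{-i-1}}.$$
Then (3.3) holds. With $\delta=\lambda2^{-i-2}$, (2.5) gives $\Psi_i\le c\lambda^2N_\delta$.

Let $\tau_n$ be the $n$-th $\delta$-exit of $Y$, and write $\beta=\beta_i$. The martingale $\cosh(\beta Y)e^{-\beta^2\langle Y\rangle/2}$, restarted at each exit, shows that
$$E\big(e^{-\beta^2\langle Y\rangle_{\tau_n}/2};\,N_\delta\ge n\big)\le\cosh(\lambda/400)^{-n}.$$
By the Cauchy-Schwarz inequality, $P\{\lambda^2N_\delta\ge t\}\le e^{-c't}Ee^{\beta^2\langle Y\rangle_\infty}$ for an absolute $c'>0$. So (3.4) holds if $c$ is small. Proposition 3.3 yields, for every simple martingale,
$$\big\|\sup_f\mathrm{tv}_\lambda(Mf)\big\|_q\le C(d+q)/\lambda.$$
For $\lambda>1$ the left side vanishes.

*Step 2: systems.* Apply (2.6) with $p=p_f$ and $\lambda_j=2^{j/2}\lambda$, and take the supremum over $f$. Conditional expectation contracts $L^q$, so letting $N\to\infty$ gives
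$$\|V_m\|_q\le C\sum_{j\ge0}2^{-j/2}\big(m\lambda+(j+1)(d+q)/\lambda\big).$$
The choice $\lambda=\sqrt{(d+q)/m}$ proves (3.1). Markov's inequality with $q=t$ gives the tail bound.

*Step 3: the converse.* Let $k$ be the largest odd integer with $rk\le m$, and take $r$ groups of $k$ signs. Let their majorities determine the binary digits of $b\in[0,2^r)$, the most significant first. Use Lemma 2.4 with $x(\varepsilon)=x_b$, and evaluate at $f=f_b$.

While group $l$ is revealed, let $z_t$ be the conditional probability that digit $l$ is $0$. If that digit does equal $0$, then $M_tf_b=\alpha z_t$ during this group, where
$$\alpha=2^{l-r}\big(1+(b\bmod2^{r-l})\big).$$
The variable $\alpha$ is independent of the group and has mean at least $1/2$. Also
$$E\sum_t|z_t-z_{t-1}|\ge\Big|E\sum_t\varepsilon_t(z_t-z_{t-1})\Big|=\tfrac12E|\varepsilon_1+\dots+\varepsilon_k|.$$
By symmetry, half of the left side comes from the event that the digit is $0$. Each group therefore contributes at least $c\sqrt k$, and the total is at least $c\sqrt{rm}$. □

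**Proof of Theorem 3.2.** We use Petermichl's representation of the Hilbert transform by dyadic shifts [20].

*Step 1: martingales.* Let $\eta_k$ be an $\mathcal A_{k+1}$-measurable sign that is fair given $\mathcal A_k$. Take
$$\Psi(y)=c\max_n\Big|\sum_{k\le n}\eta_k(y_k-y_{k-1})\Big|,\qquad\Psi_i=2^i\Psi.$$
With $\beta=\pm\beta_i$, each factor
$$\exp\big(\beta\eta_k(Y_k-Y_{k-1})-\tfrac12\beta^2(\langle Y\rangle_k-\langle Y\rangle_{k-1})\big)$$
has conditional mean one given $\mathcal A_{k-1}$. Products over indices of one parity thus form martingales. By the maximal inequality,
$$P\{\beta_i\Psi(Y)>4ct\}\le4e^{-t}+P\{\beta_i^2\langle Y\rangle_\infty>2t\}.$$
So (3.4) holds for small $c$, and $\|\sup_f\Psi(Mf)\|_q\le C(d+q)$.

*Step 2: systems.* Put $a(t)=\delta_{X_{\lfloor t+u\rfloor}}$, with $u$ uniform on $[0,1)$ and independent of $X$. This process is stationary in $t\in\mathbf R$. Independently, let $\log_2s$ be uniform on $[0,1]$, and let $\xi$ be uniform on $[0,s2^\ell)$.

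Subdivide $[-\xi,s2^\ell-\xi)$ dyadically. Let $I_k\ni0$ have length $s2^k$, and let $M_k$ be the average of $a$ over $I_k$. Put $\eta_k=1$ if $I_{k-2}$ is the right half of $I_{k-1}$, and $\eta_k=-1$ otherwise. Given $s$ and $a(\cdot-\xi)$, Step 1 applies with $k$ decreasing. Hence
$$\Sigma_K=\sum_{k=1}^K\eta_k(M_{k-1}-M_k)$$
satisfies $\|\sup_f\max_{K\le\ell}|\Sigma_Kf|\,\|_q\le C(d+q)$.

Let $\chi=1_{[1/2,1)}-1_{[0,1/2)}$, and let $\chi'$ have signs $+,-,-,+$ on the quarters of $[0,1)$. The function $\psi(t)=\int_0^1\chi'(x)\chi(x+t)\,dx$ is odd, bounded by $1$ and supported in $[-1,1]$. Moreover
$$\int_0^1\psi=\int_0^1\chi'(x)\min(x,1-x)\,dx=-\tfrac18 .$$
Averaging over $\xi$ and $s$ gives $E(\Sigma_K\mid X,u)=\int\phi_K(t)a(t)\,dt$, where
$$\phi_K(t)=\frac1{\log2}\int_2^{2^{K+1}}\psi(t/r)\frac{dr}{r^2}=\frac1{t\log2}\int_{|t|2^{-K-1}}^{|t|/2}\psi .$$
This kernel is within bounded $L^1$-distance of $-(8t\log2)^{-1}1_{\{2\le|t|\le2^{K+1}\}}$. So for $2^K\le n\le2^{K+1}$, the sum in (3.2) differs from $-8\log2\cdot E(\Sigma_Kf\mid X,u)$ by at most $C$. Letting $\ell\to\infty$ proves (3.2).

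For the converse, rotate $\mathbf Z/2^r\mathbf Z$ and put $\kappa(b)=x_b$. At the point $b$ take $f=f_b$ and $n=\min(b,2^r-1-b)$. The sum then has modulus $\sum_{i\le n}1/i$, whose mean is at least $cr$. □

## 4. Uniform ergodic inequalities for semi-flows and operators

The quantities (1.1) and (1.2) are convex functions of the family $(\mu_n)$. The bounds therefore pass to averages of systems.

**Theorem 4.1.** *The upper bound in (2.1), and the bound (3.1) for indicator classes, remain true with the same constants in the following two settings.*

*(a) $\{T_t\}_{t\ge0}$ is a measurable measure-preserving semi-flow, $\mu_tf=t^{-1}\int_0^tf(\kappa\circ T_s)\,ds$, and the times in (1.1) and (1.2) are arbitrary positive reals.*

*(b) $K$ is a Markov kernel on $S$ with an invariant probability measure, and $\mu_nf=n^{-1}\sum_{i<n}K^if$ is regarded as a random variable under that measure.*

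**Proof.** (a) For $\delta>0$,
$$\mu_{n\delta}f=\int_0^1\frac1n\sum_{i<n}f(\kappa\circ T_{(i+u)\delta})\,du.$$
For each $u$, the integrand is an average along a stationary sequence. Minkowski's inequality gives the bounds for times in $\delta\mathbf N$. The map $t\mapsto\mu_t$ is continuous in total variation, so we may let $\delta=2^{-k}\to0$ and use monotone convergence.

(b) Let $(X_i)$ be the stationary chain with kernel $K$. Then $K^if(X_0)=E(f(X_i)\mid X_0)$, and the conditional Jensen inequality applies. □

**Example 4.2.** Let $\mathcal F$ be a countable class of indicators of zero sets of functions from a $k$-dimensional vector space. Algebraic hypersurfaces of bounded degree are of this kind. If a point splits a subclass, then requiring a zero there lowers the dimension of the span of the defining functions. Hence $L(\mathcal F)\le k$, and dually $L^*(\mathcal F)\le k$. So $EU_m\le C\sqrt{km}$ for every transformation, semi-flow and Markov operator as above. The constant does not depend on $\kappa$. In particular, it is the same for moving sums of every length.

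## Appendix

We prove (1.3), the exponential bound of Hatami and Lalov [9]. If $L^*(\mathcal F)\ge D$, there is a binary tree with $D$ levels of nodes $v$, labelled by functions $f_v\in\mathcal F$, and with leaves labelled by points. It satisfies $f_v(x)=b$ whenever $x$ lies below $v$ on side $b$.

A *subtree of depth $r$* is a node together with a subtree of depth $r-1$ on each of its sides; depth $0$ means empty. If the nodes of a subtree of depth $r+r'$ are coloured $0$ and $1$, it contains a subtree of depth $r$ in colour $0$ or one of depth $r'$ in colour $1$. This follows by induction from the root, as in Hodges [10].

A *$b$-branch* is a nonempty sequence of nodes, each on side $b$ of its predecessor. Its dimension is the Littlestone dimension of its set of labels. We claim that for $k+l\ge1$, every subtree of depth $4^{k+l-1}$ contains a $0$-branch of dimension at least $k$ or a $1$-branch of dimension at least $l$. The case $k=l=L(\mathcal F)+1$ gives (1.3).

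The claim is trivial if $k=0$ or $l=0$. Otherwise put $n=4^{k+l-2}$, and suppose that a subtree of depth $4n$ contains neither branch. By induction, each of its subtrees of depth $n$ contains both a $0$-branch of dimension at least $k-1$ and a $1$-branch of dimension at least $l-1$.

Choose such a $0$-branch $H_0$ in the top $n$ levels. On side $0$ of its last node, choose such a $1$-branch $H_1$ within the next $n$ levels. On side $1$ of the last node of $H_1$ there remains a subtree of depth $2n$. Take a leaf $x$ below it. Then $f_v(x)=0$ on $H_0$ and $f_v(x)=1$ on $H_1$.

Colour the remaining subtree by $f_v(x)$. It has a monochromatic subtree of depth $n$. If the colour is $1$, append to $H_0$ a $0$-branch of dimension at least $k-1$ from that subtree. Splitting at $x$ shows that the result has dimension at least $k$. If the colour is $0$, extend $H_1$ in the same way. Either case is a contradiction. □
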